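# Linear convergence of unrestarted three-term conjugate descent methods: the role of the sign switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-term conjugate descent directions $d_k=-g_k+\beta_k^{CD}d_{k-1}+t_k\theta_kg_k$ of Arman, Xu, Bayat and Long, in which $\theta_k$ is the relative error of the last line search. Suppose that $(1-t_k)\theta_k\ge\tau|\theta_k|$ for some $\tau>0$. We prove that, under the Wolfe conditions and without restarts, convergence to a nondegenerate minimizer with Hölder continuous Hessian is always linear. The same holds for every two-term method with $0\le\beta_k\le\|g_k\|^2/(d_{k-1}^Ty_{k-1}+\tau|g_k^Td_{k-1}|)$. For descent methods in which $t_k$ is a function of $\theta_k$, and strong Wolfe constants with $2c_1+c_2\le1$, the condition is also necessary for linear convergence on all smooth strongly convex functions. If $t_k$ is bounded and satisfies the condition, and $c_2$ is bounded away from 1, then $O(\sqrt\kappa\log(\kappa/\varepsilon)+c_2\kappa\log(1/\varepsilon))$ strong Wolfe steps give relative accuracy $\varepsilon$ on a quadratic with condition number $\kappa$. When the errors are not summable, the corresponding asymptotic bound holds for nonquadratic functions, and there its order is sharp.

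**Keywords.** Conjugate descent method, three-term conjugate gradient method, linear convergence, Wolfe line search, jamming

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

for a continuously differentiable $f$ with gradient $g$. Write $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$. A conjugate gradient (CG) method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0,\tag{1.2}$$

$$d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{1.3}$$

The Fletcher–Reeves (FR) [11], conjugate descent (CD) [10] and Dai–Yuan (DY) [6] parameters are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad\beta_k^{CD}=-\frac{\|g_k\|^2}{g_{k-1}^Td_{k-1}},\qquad\beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}.$$

They coincide under exact line searches. The error of an inexact search is measured by

$$\theta_k=\frac{g_k^Td_{k-1}}{g_{k-1}^Td_{k-1}},$$

which is positive after an undershoot and negative after an overshoot. For a descent direction $d_k$ and $0<c_1<c_2<1$, the Wolfe conditions read

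$$f(x_{k+1})-f(x_k)\le c_1\alpha_kg_k^Td_k,\qquad\theta_{k+1}\le c_2.\tag{1.4}$$

The strong Wolfe conditions also require $\theta_{k+1}\ge-c_2$.

Directions with three terms go back to Beale [3]. Arman, Xu, Bayat and Long [2] proposed

$$d_0=-g_0,\qquad d_k=-g_k+\beta_k^{CD}d_{k-1}+t_k\theta_kg_k.\tag{1.5}$$

Their method NTTCD has $t_k=1$, which gives the modified FR direction of Zhang, Zhou and Li [21]. Their method MNTTCD, intended to be more efficient, selects one of two formulas for $t_k$ according to the sign of $\theta_k$. For both they prove $\liminf\|g_k\|=0$. The same conclusion is classical for FR [1], for DY and its hybrids [6, 7], and for CD when overshoots are excluded [5]; see the survey [12].

Such results do not say which method is faster. Powell [20] observed that FR can *jam*: a direction almost orthogonal to the gradient tends to be followed by another one. Periodic restarts give fast local convergence when the searches are accurate enough [4, 17]. Linear rates are known for methods of Polak–Ribière type [18, 19], and accelerated rates for CG combined with accelerated gradient steps [15]. For unrestarted FR with exact searches on smooth strongly convex functions, Das Gupta, Freund, Sun and Taylor [9] obtained a non-asymptotic bound whose contraction factors tend to one. We know of no earlier linear rate, valid for all Wolfe steps, for a method that reduces to unrestarted FR under exact searches.

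In this paper we show that a sign switch of the kind used in MNTTCD is what produces such a rate.

1. **Sufficiency** (Theorem 3.1). Suppose $(1-t_k)\theta_k\ge\tau|\theta_k|$ with $\tau>0$. Every Wolfe run that converges to a nondegenerate minimizer with Hölder continuous Hessian converges linearly and does not jam. This also covers a large class of two-term formulas, including CD when overshoots are excluded.

2. **Necessity** (Theorem 4.1). Let $2c_1+c_2\le1$, and let $t_k=t(\theta_k)$ for any function $t$ that gives descent directions. All strong Wolfe runs on all $C^\infty$ strongly convex functions converge linearly if and only if
$$\sup_{0<\theta\le c_2}t(\theta)<1<\inf_{-c_2\le\theta<0}t(\theta).\tag{1.6}$$
Thus no continuous $t$ works. CD, DY, NTTCD and MNTTCD itself can all be sublinear on a quadratic in two variables. Changing one constant repairs MNTTCD.

3. **Rate** (Theorems 3.2 and 4.2). In the setting of item 1, suppose also that $t_k$ is bounded, the strong Wolfe conditions hold with $c_2$ bounded away from 1, and $\sum|\theta_k|=\infty$. Then asymptotically each digit of accuracy costs $O(\sqrt\kappa+c_2\kappa)$ iterations, where $\kappa$ is the condition number at the minimizer. This order is attained. For quadratics we give a non-asymptotic bound without the condition on $\sum|\theta_k|$.

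Section 2 puts the methods into a common form and states the repaired algorithm. Section 3 proves the upper bounds, Section 4 constructs the slow examples, and Section 5 concludes.

## 2 Motivation and the new algorithm

We assume throughout that $g_k\ne0$, since otherwise the method stops. For descent directions put

$$u_k=\frac{d_k}{-g_k^Td_k},\qquad w_k=-\frac{g_k}{\|g_k\|^2},\qquad v_k=u_{k-1}+(1-\theta_k)w_k.$$

This normalization underlies the analysis of Dai and Yuan [6]. We have $u_0=w_0$, $g_k^Tu_k=-1$ and $g_k^Tu_{k-1}=-\theta_k$. With $a_k=-\alpha_kg_k^Td_k$, the step and the first Wolfe condition become

$$x_{k+1}=x_k+a_ku_k,\qquad f(x_k)-f(x_{k+1})\ge c_1a_k.\tag{2.1}$$

**Lemma 2.1.** *Let $d_{k-1}$ be a descent direction.*

(i) *The direction (1.5) is a descent direction if and only if $r_k:=1+(1-t_k)\theta_k>0$. In that case put $\rho_k=1/r_k$.*

(ii) *The direction (1.3) with $\beta_k=b_k\beta_k^{CD}$ is a descent direction if and only if $1+b_k\theta_k>0$. In that case put $\rho_k=b_k/(1+b_k\theta_k)$.*

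*In both cases*

$$u_k=\rho_kv_k+(1-\rho_k)w_k=\rho_ku_{k-1}+(1-\rho_k\theta_k)w_k,\tag{2.2}$$

$$\|u_k\|^2=\rho_k^2\|u_{k-1}\|^2+\frac{1-\rho_k^2\theta_k^2}{\|g_k\|^2}.\tag{2.3}$$

*Proof.* Since $\beta_k^{CD}d_{k-1}=\|g_k\|^2u_{k-1}$, the vector $d_k/\|g_k\|^2$ equals $u_{k-1}+(r_k-\theta_k)w_k$ in (i) and $b_ku_{k-1}+w_k$ in (ii). Its inner product with $-g_k$ is $r_k$ and $1+b_k\theta_k$, respectively. Dividing by this number gives (2.2). The decomposition $u_k=w_k+\rho_k(u_{k-1}-\theta_kw_k)$ is orthogonal, which gives (2.3). □

The value $\rho_k=0$ is a restart. NTTCD and DY both have $\rho_k=1$, so they search along the same rays. Our condition asks each line search error to trigger a proportional partial restart: for a fixed $\tau>0$,

$$0\le\rho_k\le\frac1{1+\tau|\theta_k|}.\tag{2.4}$$

For (1.5) this means $(1-t_k)\theta_k\ge\tau|\theta_k|$. For (1.3) with Wolfe steps it means

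$$0\le\beta_k\le\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}+\tau|g_k^Td_{k-1}|}.\tag{2.5}$$

In either form it implies descent. Denominators of this kind have been used to obtain sufficient descent, for example by Dai and Wen [8].

CD has $t_k=0$, and MNTTCD has $t_k\le0$ when $\theta_k\ge0$. Hence both satisfy (2.4) with $\tau=1$ if the search never overshoots. After an overshoot, MNTTCD takes

$$t_k=\max\left\{1,\min\left\{\eta_1,\frac{g_k^Td_{k-1}}{\max\{\zeta_1,\|y_{k-1}\|\|d_{k-1}\|\}}\right\}\right\}$$

with positive constants $\eta_1,\zeta_1$. Since $g_k^Td_{k-1}<y_{k-1}^Td_{k-1}\le\|y_{k-1}\|\|d_{k-1}\|$, this value always equals 1. So the switch in MNTTCD acts on one side only. Replacing the entry 1 by any larger constant gives (2.4) for all Wolfe steps. The simplest two-sided choice is the following.

---

**Algorithm 1: The switched three-term conjugate descent method**

**Step 0:** Select $\tau>0$, $0<c_1<c_2<1$ and $x_0$. Put $d_0=-g_0$ and $k=0$.

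**Step 1:** If $g_k=0$, stop.

**Step 2:** Compute a step length satisfying (1.4), and obtain $x_{k+1}$ from (1.2).

**Step 3:** Put $t_{k+1}=1-\tau\operatorname{sign}\theta_{k+1}$, and obtain $d_{k+1}$ from (1.5).

**Step 4:** Increase $k$ by one and return to Step 1.

---

Here $\rho_k=1/(1+\tau|\theta_k|)$ and $g_k^Td_k\le-\|g_k\|^2$ for any line search. With exact searches on a quadratic, Algorithm 1 is the linear CG method.

## 3 Convergence analysis

In this section the directions have the form (2.2) and the steps satisfy (1.4). We use two assumptions.

**Assumption 3.1.** The set $\{x:f(x)\le f(x_0)\}$ is bounded, and $g$ is Lipschitz continuous on it with constant $L_0$.

**Assumption 3.2.** The iterates converge to a stationary point $x_*$, near which $f$ is $C^2$. The matrix $A=\nabla^2f(x_*)$ has extreme eigenvalues $0<\mu\le L$, and $\|\nabla^2f(x)-A\|=O(\|x-x_*\|^\nu)$ for some $\nu\in(0,1]$. We put $\kappa=L/\mu$.

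The first lemma follows the arguments of Zoutendijk [22] and Dai and Yuan [6, 7].

**Lemma 3.1.** *Under Assumption 3.1 and (2.4), $\liminf\|g_k\|=0$. Consequently, (2.4) implies Assumption 3.2 whenever $f$ is strongly convex with locally Hölder continuous Hessian.*

*Proof.* We have $1-c_2\le y_k^Tu_k\le L_0a_k\|u_k\|^2$, and $\sum a_k<\infty$ by (2.1). Hence $\sum\|u_k\|^{-2}<\infty$. If $\|g_k\|\ge\epsilon>0$ for all $k$, then (2.3) gives $\|u_k\|^2\le(k+1)/\epsilon^2$, a contradiction. A strongly convex $C^2$ function satisfies Assumption 3.1. Since $f(x_k)$ decreases, the whole sequence then converges to the minimizer. □

Under Assumption 3.2 we write

$$e_k=x_k-x_*,\qquad F_k=f(x_k)-f(x_*)>0,\qquad\omega_k=F_k^{\nu/2},\qquad R(z)=\frac{z^TAz}{\|z\|^2}.$$

Lemmas 3.2–3.4 are stated under Assumption 3.2, for all large $k$, with $\theta=\theta_{k+1}$. **If $f$ is quadratic, the same proofs apply to every $k\ge0$, and all $O$-terms vanish.**

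**Lemma 3.2.** *We have $|\theta|<1$, $y_k=a_k(A+O(\omega_k))u_k$, and*

$$a_k=\frac{1-\theta}{u_k^TAu_k}\,(1+O(\omega_k)),\qquad2(F_k-F_{k+1})=a_k(1+\theta+O(\omega_k)).\tag{3.1}$$

*Moreover, each of $2F_k$, $e_k^Tg_k$ and $e_k^TAe_k$ equals $g_k^TA^{-1}g_k\,(1+O(\omega_k))$.*

*Proof.* Near $x_*$ we have $\|e_k\|^2=O(F_k)$, and $F_{k+1}<F_k$. So the Hessian is $A+O(\omega_k)$ on the triangle with vertices $x_*,x_k,x_{k+1}$. This gives the formula for $y_k$ and the last assertion. The formula for $a_k$ follows from $y_k^Tu_k=1-\theta$. By Taylor's theorem,

$$F_k-F_{k+1}=a_k-\tfrac12a_k^2u_k^T(A+O(\omega_k))u_k=a_k\left[1-\tfrac12(1-\theta)(1+O(\omega_k))\right].$$

The bracket is at least $c_1$, so $\theta>-1$ for large $k$. Also $\theta\le c_2$. The second formula in (3.1) follows. □

The analysis rests on two convex quadratic functions of the direction:

$$\mathcal E_k(u)=2F_k\|u\|^2+e_k^Tu,\qquad\mathcal H_k(u)=\|g_k\|^2u^TAu+g_k^TAu.$$

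Put $E_k=\mathcal E_k(u_k)$ and $H_k=\mathcal H_k(u_k)$. Both vanish along the linear CG method, by the orthogonality relations of Hestenes and Stiefel [13]. A different potential for linear CG is given in [14]. The next lemma shows that, on a quadratic, an error changes these quantities by $O(|\theta|)$, however poor the current direction is.

**Lemma 3.3.** *We have*

$$\mathcal E_{k+1}(v_{k+1})-E_k=\theta(1-\theta)\left[\frac1{R(A^{-1/2}g_{k+1})}-\frac1{R(u_k)}\right]+O(\omega_k),\tag{3.2}$$

$$\mathcal H_{k+1}(v_{k+1})-H_k=\theta(1-\theta)\left[R(A^{1/2}u_k)-R(g_{k+1})\right]+O(\omega_k\|g_k\|\|u_k\|).\tag{3.3}$$

*Proof.* Write $u=u_k$ and $v=v_{k+1}$. Then

$$\|v\|^2=\|u\|^2+\frac{1-\theta^2}{\|g_{k+1}\|^2},\qquad e_{k+1}^Tv=e_k^Tu+a_k\|u\|^2-(1-\theta)\frac{e_{k+1}^Tg_{k+1}}{\|g_{k+1}\|^2}.$$

Hence the left side of (3.2) equals

$$\left[a_k-2(F_k-F_{k+1})\right]\|u\|^2+(1-\theta)\frac{2(1+\theta)F_{k+1}-e_{k+1}^Tg_{k+1}}{\|g_{k+1}\|^2}.$$

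By (3.1), $a_k\|u\|^2=(1-\theta)/R(u)+O(\omega_k)$, so the first term is $-\theta(1-\theta)/R(u)+O(\omega_k)$. By the last part of Lemma 3.2, the second term is $\theta(1-\theta)/R(A^{-1/2}g_{k+1})+O(\omega_k)$. This proves (3.2).

Next, direct expansion gives

$$\mathcal H_{k+1}(v)=\|g_{k+1}\|^2u^TAu+(2\theta-1)g_{k+1}^TAu-\theta(1-\theta)R(g_{k+1}).$$

Since $\|g_{k+1}\|^2-\|g_k\|^2=(g_k+g_{k+1})^Ty_k$, the left side of (3.3) equals

$$(g_k+g_{k+1})^T\left[(u^TAu)y_k-(1-\theta)Au\right]+\theta y_k^TAu-\theta(1-\theta)R(g_{k+1}).$$

By Lemma 3.2, the vector in brackets is $O(\omega_k\|u\|)$, we have $\|g_{k+1}\|=O(\|g_k\|)$, and $y_k^TAu=(1-\theta)R(A^{1/2}u)+O(\omega_k)$. This proves (3.3). □

Condition (2.4) absorbs these changes. Define

$$Y_k=2F_k\|u_k\|^2,\qquad X_k=\|g_k\|^2u_k^TAu_k.$$

**Lemma 3.4.** *We have*

$$Y_k\le2E_k+\frac1\mu+O(\omega_k),\qquad X_k\le2H_k+L.\tag{3.4}$$

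*If (2.4) holds, then also*

$$E_{k+1}-\frac2{\tau\mu}\le\rho_{k+1}\left(E_k-\frac2{\tau\mu}\right)+O(\omega_k),\tag{3.5}$$

$$H_{k+1}-\frac{2L}\tau\le\rho_{k+1}\left(H_k-\frac{2L}\tau\right)+O(\omega_k\|g_k\|\|u_k\|).\tag{3.6}$$

*Proof.* The bounds (3.4) follow from Lemma 3.2 and

$$|e_k^Tu_k|\le\frac{Y_k}2+\frac{\|e_k\|^2}{4F_k},\qquad|g_k^TAu_k|\le\sqrt{LX_k}\le\frac{X_k+L}2.$$

Let $\rho=\rho_{k+1}$. We have $\mathcal H_{k+1}(w_{k+1})=0$ and

$$\mathcal E_{k+1}(w_{k+1})=\frac{2F_{k+1}-e_{k+1}^Tg_{k+1}}{\|g_{k+1}\|^2}=O(\omega_k).$$

By (2.2) and convexity,

$$E_{k+1}\le\rho\,\mathcal E_{k+1}(v_{k+1})+O(\omega_k),\qquad H_{k+1}\le\rho\,\mathcal H_{k+1}(v_{k+1}).$$

The brackets in (3.2) and (3.3) are at most $1/\mu$ and $L$ in absolute value. Finally, (2.4) gives $\rho|\theta|(1-\theta)\le2(1-\rho)/\tau$. Substitution yields (3.5) and (3.6). □

**Theorem 3.1.** *Suppose that the Wolfe conditions, (2.4) and Assumption 3.2 hold. Then there are constants $q<1$ and $\delta>0$, depending on the run, such that for all $k$*

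$$F_{k+1}\le qF_k,\qquad-g_k^Td_k\ge\delta\|g_k\|\|d_k\|.$$

*In particular, $x_k\to x_*$ R-linearly. If $f$ is strongly convex with locally Hölder continuous Hessian, this holds from every starting point.*

*Proof.* Choose $k_0$ so large that the estimates below hold for $k\ge k_0$, and put

$$S_k=1+\sum_{j=k_0}^{k-1}\omega_j.$$

By (3.5), the positive part of $E_k-2/(\tau\mu)$ grows by at most $O(\omega_k)$ in one step. So (3.4) gives $Y_k=O(S_k)$. By (2.1) and (3.1), there is $c>0$ such that

$$F_k-F_{k+1}\ge c_1a_k\ge\frac{c_1(1-c_2)}{2L\|u_k\|^2}=\frac{c_1(1-c_2)}{LY_k}F_k\ge\frac c{S_k}F_k.\tag{3.7}$$

It follows that $\omega_{k+1}\le\omega_k(1-c/S_k)^{\nu/2}\le\omega_k\big(1-c\nu/(2S_k)\big)$. Therefore

$$\log\frac{S_{k+1}}{S_k}\le\frac{\omega_k}{S_k}\le\frac2{c\nu}(\omega_k-\omega_{k+1}).$$

The right side telescopes, so $S_k$ is bounded. Now (3.7) gives the first inequality for $k\ge k_0$. The second follows from $\|g_k\|^2\|u_k\|^2=O(Y_k)=O(1)$. The finitely many earlier steps are strict descent steps and are covered by adjusting $q$ and $\delta$. The last statement follows from Lemma 3.1. □

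To obtain a better dependence on $\kappa$ than steepest descent, the partial restarts must not be too large. For constants $0<\tau\le\bar\tau$ we now require

$$\frac1{1+\bar\tau|\theta_k|}\le\rho_k\le\frac1{1+\tau|\theta_k|}.\tag{3.8}$$

For (1.5), this follows from (2.4) and $|1-t_k|\le\bar\tau$. Algorithm 1 satisfies it with $\bar\tau=\tau$. Put

$$K=1+\frac4\tau,\qquad B=\frac K{1-c_2^2},\qquad\Lambda_k=\log\frac{F_0}{F_k},\qquad N=\limsup_{k\to\infty}\frac k{\Lambda_k}.$$

Thus $N$ is the asymptotic number of iterations needed to lower $\log F_k$ by one.

**Theorem 3.2.** *Suppose that the strong Wolfe conditions and (3.8) hold.*

(i) *Let $f$ be a strictly convex quadratic and $0<\varepsilon<1$. Then $F_k\le\varepsilon F_0$ whenever*

$$k>B\sqrt\kappa\,\log\frac{3K\kappa}\varepsilon+2B^2\bar\tau c_2\kappa\log\frac1\varepsilon.$$

(ii) *Let Assumption 3.2 hold and $\sum|\theta_k|=\infty$. Then*

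$$N\le B\sqrt\kappa+2B^2\bar\tau\,\bar\theta\kappa,\qquad\text{where }\ \bar\theta=\limsup_{k\to\infty}\frac1k\sum_{j=1}^k|\theta_j|\le c_2.$$

*Proof.* Define

$$\xi_j=\frac1{2F_j\,u_j^TAu_j},\qquad\eta_j=\frac1{\|g_j\|^2\|u_j\|^2},\qquad\text{so that}\quad\xi_j\eta_j=\frac1{X_jY_j}.$$

By (2.3), $1-(1-\rho_j^2\theta_j^2)\eta_j=\rho_j^2\|u_{j-1}\|^2/\|u_j\|^2$. Taking logarithms and using (3.8), we obtain

$$(1-c_2^2)\eta_j\le\log\frac{\|u_j\|^2}{\|u_{j-1}\|^2}+2\bar\tau|\theta_j|,\qquad j\ge1.\tag{3.9}$$

(i) Here $E_0=H_0=0$, so Lemma 3.4 gives $Y_j\le K/\mu$ and $X_j\le KL$ for all $j$. Hence $\xi_j\eta_j\ge1/(K^2\kappa)$. By (3.1),

$$F_{j+1}=\left(1-(1-\theta_{j+1}^2)\xi_j\right)F_j,\tag{3.10}$$

and so $(1-c_2^2)\sum_{j<k}\xi_j\le\Lambda_k$.

Since $Y_0\ge1/L$, we have $\|u_{k-1}\|^2/\|u_0\|^2\le K\kappa F_0/F_k$. Summing (3.9) and using $\eta_0=1$ gives

$$(1-c_2^2)\sum_{j<k}\eta_j\le\Lambda_k+\log(3K\kappa)+2\bar\tau\sum_{j=1}^k|\theta_j|.$$

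The Cauchy–Schwarz inequality now yields

$$k^2\le B^2\kappa\,\Lambda_k\Big(\Lambda_k+\log(3K\kappa)+2\bar\tau\sum_{j=1}^k|\theta_j|\Big).\tag{3.11}$$

If $F_k>\varepsilon F_0$, then $\Lambda_k<\log(1/\varepsilon)$. In that case (3.11) gives $k^2\le U^2+Vk$, where $U$ and $V$ are the two terms of the stated bound. Hence $k\le U+V$.

(ii) By Theorem 3.1, $N$ is finite and the $O$-terms in (3.5) and (3.6) are summable. Since $\sum|\theta_k|=\infty$, every tail product of the $\rho_k$ is zero. Therefore $\limsup E_k\le2/(\tau\mu)$ and $\limsup H_k\le2L/\tau$. By (3.4), $\limsup X_kY_k\le K^2\kappa$.

By (3.1), formula (3.10) holds with $\xi_j$ replaced by $(1+o(1))\xi_j$. Also $\|u_k\|^2=O(1/F_k)$. The summation in (i) therefore gives

$$(1-o(1))k^2\le B^2\kappa\,\Lambda_k\left(\Lambda_k+2\bar\tau\bar\theta k+o(k)\right).$$

Divide by $\Lambda_k^2$ and take the upper limit. This gives $N^2\le B^2\kappa(1+2\bar\tau\bar\theta N)$, which implies the assertion. □

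In particular, errors that tend to zero but are not summable give $N\le B\sqrt\kappa$, whatever happened before the iterates came near $x_*$. Exact searches do not erase the past in this way. On $\frac12\|x\|^2$ they keep $H_k=\|g_k\|^2\|u_k\|^2-1$ constant, which is Powell's observation [20].

## 4 Worst-case examples

By a *rule* we mean an arbitrary function $\rho:[-c_2,c_2]\to[0,\infty)$ with $\rho(0)=1$. It defines the method (2.2) with $\rho_k=\rho(\theta_k)$. By Lemma 2.1, rules include all descent methods of the following two kinds:

- the direction (1.5) with $t_k=t(\theta_k)$;
- the direction (1.3) with $\beta_k=b(\theta_k)\beta_k^{CD}$, where $b\ge0$ and $b(0)=1$.

All our examples are in two variables. The first lemma lets us prescribe the initial direction. Kuruzov, Dorofeev and Gasnikov [16] use a related modification of a quadratic to place a subspace method on a slow orbit.

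**Lemma 4.1.** *Let $\phi$ be a strictly convex quadratic, let $u_0\ne0$, and put*

$$\ell(x)=\phi(x_0)-\frac{u_0^T(x-x_0)}{\|u_0\|^2}.$$

*If $\phi>\ell$ on a compact set $C$, then there is a strongly convex $f\in C^\infty$ such that $f=\phi$ near $C$, $f(x_0)>\phi(x_0)$, and $-\nabla f(x_0)/\|\nabla f(x_0)\|^2=u_0$.*

*Proof.* Let $\psi=\ell+\epsilon(1+\|x-x_0\|^2)$, with $\epsilon>0$ so small that $\phi-\psi\ge\epsilon$ on $C$. Take a convex $\chi\in C^\infty(\mathbb R)$ with $\chi(s)=|s|$ for $|s|\ge\epsilon/2$, and set

$$f=\tfrac12\left(\phi+\psi+\chi(\phi-\psi)\right).$$

Since $|\chi'|\le1$, the Hessian of $f$ is a convex combination of $\nabla^2\phi$ and $2\epsilon I$, plus a positive semidefinite matrix. Moreover, $f=\phi$ near $C$ and $f=\psi$ near $x_0$. □

Now let $\phi(x)=\frac12x^TAx$ with $A=\operatorname{diag}(1,\kappa)$ and $\kappa>1$. A *state* is a pair $(g,u)$ with $g^Tu=-1$. The step with error $\theta$ leads to the gradient

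$$g^\theta=g+(1-\theta)\frac{Au}{u^TAu}.$$

Define

$$H=\|g\|^2u^TAu+g^TAu=(u^TAu)\,g^Tg^0,\qquad D_\theta=R(A^{1/2}u)-R(g^\theta).$$

If $H>0$, then $g^\theta\neq0$ for every $\theta$, because $g^Tg^0>0$ and $u^Tg^\theta=-\theta$. The iteration commutes with the scaling $(g,u)\mapsto(sg,u/s)$, which preserves $H$ and $D_\theta$. By (3.3), exact steps preserve $H$.

**Lemma 4.2.** *Consider an infinite sequence of exact steps with $H>0$.*

(i) *$D_0$ takes both signs along the sequence.*

(ii) *There is an absolute constant $\kappa_0>1$ such that, if $\kappa\le\kappa_0$ and $H\ge1/10$, then $D_\vartheta$ takes both signs for every fixed $\vartheta\in[-1,1]$.*

*Proof.* We have $g_k^Tg_{k+1}>0$, $g_k^Tu_k=-1$ and $g_{k+1}^Tu_k=0$. From $g_{k+2}^Tu_{k+1}=0$ and $u_{k+1}=u_k+w_{k+1}$ we get

$$g_{k+2}^Tu_k=\frac{g_{k+2}^Tg_{k+1}}{\|g_{k+1}\|^2}>0.$$

So $g_k$ and $g_{k+2}$ lie on opposite sides of the line spanned by $g_{k+1}$. The gradients therefore always turn in the same sense, through acute angles. The sine of the $k$th angle is $1/(\|g_k\|\|u_k\|)$, which is at least $(2H+\kappa)^{-1/2}$ by (3.4). After reflecting a coordinate if necessary, the polar angles $\sigma_k$ of $g_k$ increase to infinity.

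(i) Write $g_{k+1}=(p_1,p_2)$, so that $u_k$ is parallel to $(-p_2,p_1)$. The two terms of $D_0$ are averages of $1$ and $\kappa$, with weights proportional to $(p_2^2,\kappa p_1^2)$ and $(p_1^2,p_2^2)$. Hence $D_0$ has the sign of $\kappa p_1^4-p_2^4$. As a function of $A^{-1/4}g_{k+1}$, this sign alternates over four sectors of angle $\pi/2$.

We have $g_{k+1}^TA^{-1}g_k=g_{k+1}^TA^{-1}g_{k+1}>0$ and

$$A^{-1/2}=\frac{I+\sqrt\kappa\,A^{-1}}{1+\sqrt\kappa}.$$

Thus $g_{k+1}^TA^{-1/2}g_k>0$. So the vectors $A^{-1/4}g_k$ wind around the origin indefinitely in steps smaller than $\pi/2$, and they enter each open sector.

(ii) Here $o(1)$ refers to $\kappa\downarrow1$, uniformly over states with $H\ge1/10$ and over $|\theta|\le1$. Let $P=\|u_k\|\|g_{k+1}\|$. Then

$$H=\|g_{k+1}\|^2u_k^TAu_k-g_{k+1}^T(A-I)u_k=P^2(1+o(1))+P\,o(1),$$

so $P=\sqrt H\,(1+o(1))$. The polar angle of $u_k$ is $\sigma_{k+1}+\pi/2$, and

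$$\|u_k\|\,g_k^\theta=P\frac{g_{k+1}}{\|g_{k+1}\|}-\theta\frac{u_k}{\|u_k\|}+o(1).$$

Hence $g_k^\theta$ has polar angle $\sigma_{k+1}-\gamma_\theta+o(1)$, where $\gamma_\theta=\arctan(\theta/\sqrt H)$ and $|\gamma_\theta|\le\arctan\sqrt{10}<1.3$. Taking $\theta=1$ gives $\sigma_{k+1}-\sigma_k\le1.3$ for $\kappa$ near 1.

A vector with polar angle $\sigma$ has $R=1+(\kappa-1)\sin^2\sigma$. Therefore

$$\frac{D_\vartheta}{\kappa-1}=\cos^2\sigma_{k+1}-\sin^2(\sigma_{k+1}-\gamma_\vartheta)+o(1)=\cos\gamma_\vartheta\,\cos(2\sigma_{k+1}-\gamma_\vartheta)+o(1).$$

The sequence $2\sigma_{k+1}-\gamma_\vartheta$ comes within $1.3$ of every large multiple of $\pi$. There the main term has absolute value at least $\cos^21.3>0$, and both signs occur. □

**Theorem 4.1.** *Let $0<c_1<c_2$ and $2c_1+c_2\le1$. For a rule $\rho$, the following are equivalent.*

(a) *There is $\tau>0$ such that $\rho(\theta)\le1/(1+\tau|\theta|)$ for $|\theta|\le c_2$.*

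(b) *Every infinite strong Wolfe run on every strongly convex $C^\infty$ function converges R-linearly to the minimizer.*

*If* (a) *fails, there is such a run in $\mathbb R^2$ with $x_k\to x_*$ and $F_{k+1}/F_k\to1$. If* (a) *fails on every neighborhood of zero, the function can be taken to be $\phi$, for any $\kappa>1$, and in addition $\theta_k\to0$.*

For the direction (1.5), condition (a) is exactly (1.6).

*Proof.* Theorem 3.1 shows that (a) implies (b). Suppose that (a) fails. Then there are nonzero $\vartheta_j\in[-c_2,c_2]$ with

$$1-\rho(\vartheta_j)\le|\vartheta_j|/j.\tag{4.1}$$

Passing to a subsequence, we may assume that they have a common sign $s$ and a limit $\vartheta$. If (a) fails on every neighborhood of zero, we arrange $\vartheta=0$. We use only the errors $0$ and $\vartheta_j$. On $\phi$ these steps satisfy the strong Wolfe conditions, by (3.1) and $(1-c_2)/2\ge c_1$.

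*A step that increases $H$.* Let $\mathcal K$ be a compact set of states on which $H\ge0$ and $g^\vartheta\ne0$, and let $\delta>0$. From a state of $\mathcal K$ with $sD_\vartheta\ge\delta$, take the step with error $\vartheta_j$. Denote the new objects by $v,w,\mathcal H$, and the new value of $H$ by $H^+$. For large $j$, (3.3) and uniform continuity give

$$\mathcal H(v)=H+\vartheta_j(1-\vartheta_j)D_{\vartheta_j}\ge H+\tfrac12(1-c_2)\delta|\vartheta_j|>0.$$

Let $\rho=\rho(\vartheta_j)$ and $Q=\|g^{\vartheta_j}\|^2(v-w)^TA(v-w)\ge0$. Since $\mathcal H$ is quadratic and $\mathcal H(w)=0$,

$$H^+=\mathcal H(v)+(\rho-1)\left(\mathcal H(v)+\rho Q\right).$$

If $\rho\ge1$, the last term is nonnegative. If $\rho<1$, it is $O(|\vartheta_j|/j)$ by (4.1), because $\mathcal H(v)$ and $Q$ are bounded on $\mathcal K$. So for all large $j$, uniformly over these states,

$$H^+\ge H+\tfrac14(1-c_2)\delta|\vartheta_j|.\tag{4.2}$$

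*The first step.* We distinguish two cases.

CASE (1): $\vartheta=0$. Take $f=\phi$, with any $\kappa>1$. Choose $g_0=(p_1,p_2)$ with $p_1p_2\ne0$ and $s(\kappa p_2^4-p_1^4)>0$. The initial state has $H=0$. Since $g_0$ is not an eigenvector, an exact step would give a nonzero gradient parallel to $(-p_2,p_1)$. The sign computation in Lemma 4.2(i) then shows $sD_0>0$. By (4.2), a first step with error $\vartheta_j$, for $j$ large, gives $H_1>0$.

CASE (2): $\vartheta\ne0$. Take $1<\kappa\le\min\{\kappa_0,10/9\}$, and put

$$x_0=(1,-3),\qquad u_0=\left(0,\tfrac1{3\kappa}\right),\qquad C=\{\phi\le\tfrac12\}.$$

On $C$ we have $\ell\le(1-9\kappa)/2+3\kappa<0\le\phi$. Let $f$ be given by Lemma 4.1. The step to $x_1=(1,0)$ has $\theta_1=0$ and decreases $f$ by more than $a_0/2=9\kappa/2$, so it is admissible. It gives $u_1=(-1,1/(3\kappa))$ and $H_1=1/(9\kappa)\ge1/10$. All later steps decrease $\phi$, so the iterates remain in $C$, where $f=\phi$.

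*The remaining steps.* We proceed in stages $m=1,2,\dots$. Suppose that stage $m$ starts with $H=h\ge H_1$. By (3.4), the set

$$\mathcal K=\{(g,u):\ \|g\|=1,\ g^Tu=-1,\ h\le H\le h+1\}$$

is compact. An exact step followed by rescaling is a continuous map $\Phi:\mathcal K\to\mathcal K$. By Lemma 4.2, the open sets $\{sD_\vartheta\circ\Phi^i>1/l\}$, with integers $i\ge0$ and $l\ge1$, cover $\mathcal K$. Hence there is $\delta>0$ such that exact steps lead from every state of $\mathcal K$ to one with $sD_\vartheta\ge\delta$.

Fix $j\ge m$ for which (4.2) holds. Take exact steps until $sD_\vartheta\ge\delta$, then one step with error $\vartheta_j$, and repeat. By (4.2), we reach $H>h+1$ after finitely many steps. End the stage with enough exact steps to halve $F$. This is possible by (3.10), since $\xi_k\ge1/X_k\ge1/(2H+\kappa)$.

The resulting run has $F_k\to0$ and $H_k\to\infty$. Since $H_k\le X_k+\sqrt{\kappa X_k}$, also $X_k\to\infty$. By (3.10),

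$$0<1-F_{k+1}/F_k\le\xi_k\le\kappa/X_k\to0.$$

So (b) fails. In Case (1) we also have $\theta_k\to0$. □

**Corollary 4.1.** *Let $c_1,c_2$ be as in Theorem 4.1, and let $\kappa>1$. Each of CD, DY, NTTCD and MNTTCD has a strong Wolfe run on $\phi$ with $\theta_k\to0$, $x_k\to0$ and $F_{k+1}/F_k\to1$.*

*Proof.* For $\theta\le0$, CD has $\rho=1/(1+\theta)\ge1$, and the other three methods have $\rho=1$. Apply Case (1) with negative $\vartheta_j\to0$. Positive errors never occur in that construction. □

The constants $c_1=10^{-3}$ and $c_2=0.95$ used in [2] satisfy these hypotheses. Finally, we show that Theorem 3.2(ii) has the right order.

**Theorem 4.2.** *Let a rule satisfy (3.8), and let $\kappa\ge9$ and $\sqrt\kappa>(1+c_2)/(1-c_2)$. There is a strongly convex $f\in C^\infty(\mathbb R^2)$, with condition number $\kappa$ at its minimizer, and a strong Wolfe run with $\theta_k\equiv c_2$, for which*

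$$N\ge\max\left\{\frac{\sqrt\kappa}8,\ \frac{\tau c_2\kappa}{16(1+\tau)}\right\}.$$

*Proof.* Put $\theta=c_2$ and $\rho=\rho(c_2)\in(0,1)$. Let $q\in(0,1)$ be the unique solution of

$$\frac{(1+q)(1+\rho q)}{(1-q)(1-\rho q)}=\kappa.\tag{4.3}$$

Then $q\ge(\sqrt\kappa-1)/(\sqrt\kappa+1)>\theta$. Let $z_1=q$, $z_2=-q$ and $m_i=\frac12(1+\theta/z_i)>0$. Thus $m_1+m_2=1$ and $z_1m_1+z_2m_2=\theta$. Define

$$Z=\operatorname{diag}(z_1,z_2),\qquad A=(I-Z)(I-\rho Z),\qquad\bar g=\Big(\sqrt{m_i(1-\rho z_i)}\Big)_{i=1,2}.$$

By (4.3), $A$ has condition number $\kappa$. In this proof $\phi(x)=\frac12x^TAx$. Put

$$\bar g_k=Z^k\bar g,\qquad x_k=A^{-1}\bar g_k,\qquad u_k=-Z^{-k}(I-\rho Z)^{-1}\bar g.$$

Using $Z^2=q^2I$ and $\|\bar g\|^2=1-\rho\theta$, we find

$$x_{k+1}-x_k=Z^ku_0=q^{2k}u_k,\qquad\bar g_k^Tu_k=-1,\qquad\bar g_{k+1}^Tu_k=-\theta,$$

$$u_{k+1}-\rho u_k=-Z^{-k-1}\bar g=-(1-\rho\theta)\frac{\bar g_{k+1}}{\|\bar g_{k+1}\|^2}.$$

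So this sequence follows (2.2) on $\phi$, and $\phi(x_k)=q^{2k}\phi(x_0)$. Its steps satisfy the strong Wolfe conditions, because $(1+\theta)/2>c_1$.

It remains to make $u_0$ the normalized steepest descent direction. Let $p$ be the square of the first component of $u_0/\|u_0\|$. Then

$$\frac p{1-p}=\frac{q+\theta}{q-\theta}\cdot\frac{1+\rho q}{1-\rho q}>\frac{1+\theta}{1-\theta},$$

so $p>(1+\theta)/2$. Since $a_0=1$, (3.1) gives $(1-q^2)\phi(x_0)=(1+\theta)/2$. Also $x_k-x_0=(I+Z+\dots+Z^{k-1})u_0$. With $\ell$ as in Lemma 4.1, we obtain for $k\ge1$

$$\phi(x_k)-\ell(x_k)\ge p\,\frac{1-q^k}{1-q}-\frac{1+\theta}2\cdot\frac{1-q^{2k}}{1-q^2}\ge p-\frac{1+\theta}2>0.$$

By continuity the same bound holds at the origin. Apply Lemma 4.1 with $C=\{0,x_1,x_2,\dots\}$. For the resulting $f$, the sequence $x_k$ is a strong Wolfe run with $d_0=-\nabla f(x_0)$.

Since $q\ge1/2$,

$$N=\frac1{2\log(1/q)}\ge\frac1{4(1-q)}.$$

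By (4.3), $1/(1-q)\ge\sqrt\kappa/2$ and $1/(1-q)\ge(1-\rho)\kappa/4$. Finally, (3.8) gives $1-\rho\ge\tau c_2/(1+\tau)$. □

## 5 Conclusion

Condition (2.4) makes convergence to a nondegenerate minimizer with Hölder continuous Hessian linear under all Wolfe steps. Among rules that depend only on the last line search error, and for $2c_1+c_2\le1$, it cannot be weakened. For three-term conjugate descent this means that $t_k$ must jump across 1 when the error changes sign. MNTTCD contains half of this jump, and Algorithm 1 contains all of it.

The necessity theorem does not cover formulas that use further information, such as FR with inexact searches. The rate $\sqrt\kappa+c_2\kappa$ is shown to be sharp only for the rules considered here. All results concern worst-case behavior, and we report no numerical experiments.
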